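# Bayesian Optimization with Integrands Evaluated in a Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian quadrature optimization maximizes a sum or integral of an expensive function $F(x,w)$ by choosing both the point $x$ and the task $w$ of every evaluation. We bound what the freedom to choose $w$ can be worth when the Gaussian process prior is known and the noise variance, possibly zero, does not depend on $w$. The comparison is with policies that go through the tasks in one fixed order and choose only $x$ and how far to go. For exchangeable, equally weighted tasks, every adaptive policy with $n$ evaluations can be reproduced exactly in distribution by a fixed-order policy with $O(n\log^2 n)$ evaluations in expectation. The constant is universal. An example shows that order $n\log^2 n$ can be necessary merely to match the expected value of the reported solution. A polylogarithmic factor also suffices for the product of any kernel in $x$ with a Matérn kernel in $w$, on a cube with a density bounded above and below. Some such structure is needed: for one stationary covariance on $M$ tasks, $M$ noise-free evaluations find the exact maximizer, while every fixed order needs order $M^2$ evaluations to obtain half the optimal expected value.

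## 1 Introduction

We study the problem
$$\max_{x\in A}G(x),\qquad G(x)=\int_W F(x,w)\,p(dw),\tag{1}$$
where $p$ is a known probability measure on a set $W$ of tasks, and $F$ is expensive to evaluate and has a Gaussian process prior. Toscano-Palmerin and Frazier (2018) proposed Bayesian quadrature optimization (BQO) for this problem. BQO selects $x$ and $w$ together by a one-step value of information, and its authors identify this joint selection as its main advantage. We ask how large that advantage can be, for BQO or for any policy that improves on it.

The alternative is to list the tasks once and evaluate every $x$ on an initial segment of the list. This is common in three settings:

1. In algorithm configuration and cross-validation, racing methods run all candidates on the same sequence of instances and abandon poor ones early (Birattari et al. 2002).
2. In simulation with common random numbers, all alternatives use the same sequence of seeds (Görder and Kolonko 2019).
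3. With continuous environmental variables, a nested quadrature sequence turns (1) into a multifidelity problem.

**Potential Solution Approaches:** With $M$ tasks, a fixed-order policy can imitate any policy by evaluating all tasks at each requested $x$. This multiplies the cost by $M$. A cheaper attempt moves each request to the first task not yet used at that $x$. This loses information: if all requested points are distinct, only the first task is ever seen. One could instead compare convergence rates kernel by kernel, but this gives no bound that is uniform over kernels and dimensions.

**Contributions:** We give a reduction, Random Nesting, that turns a given policy into a fixed-order policy whose reported solution has exactly the same joint law with $G$. The prior is known, the noise variance does not depend on $w$, and the cost of a fixed-order policy is its expected number of evaluations.

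First, for $M$ exchangeable and equally weighted tasks, the reduction multiplies a budget of $n$ by $O(\log n\cdot\log\min(M,n))$ (Theorem 1). This holds for every domain and every covariance in $x$. The worst-case factor over this class is of order exactly $\log^2 n$ (Theorem 3).

Second, for the product of any kernel in $x$ with a Matérn kernel on a cube, and a density bounded above and below, the factor is at most $O(\log^4 n)$ (Theorem 2).

Third, for general product kernels the trivial factor $M$ is optimal up to a constant, even when all tasks have equal weight and variance (Theorem 4).

Theorems 1 and 2 are regret lower bounds for BQO and all its possible improvements: none can beat the best fixed-order policy with a polylogarithmically larger budget.

**Detailed Discussion of Related Work:** Toscano-Palmerin and Frazier (2018) prove consistency of BQO for finite sums and exhibit weaknesses of the two-step rules of Williams et al. (2000) and Swersky et al. (2013). They also suggest that a quadrature sequence combined with multifidelity optimization is inefficient when important tasks come late in the sequence. We compare with the best fixed-order policy rather than with particular rules.

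Pearce et al. (2019) choose $x$ and a random seed jointly, under an exchangeable prior that Theorem 1 covers. Chen et al. (2012) show that common random numbers can worsen kriging predictions. Cai and Yuan (2011) compare common and independent sampling locations for estimating a smooth mean function. We know of no earlier bound on the cost of a common task order that is polylogarithmic for all kernels in $x$ and all adaptive policies.

Our estimators use the multilevel decomposition of Heinrich and Sindambiwe (1999). The squared logarithm in Theorem 3 comes from the same calculation as in the borderline case of multilevel Monte Carlo (Giles 2008). Lemma 1 is a sequential form of the comparison of Gaussian experiments (Blackwell 1953, Hansen and Torgersen 1974; see also Greenshtein 1996). Lemma 3 uses the idea of covariance intersection (Julier and Uhlmann 1997). The construction in Theorem 4 resembles packed secret sharing (Franklin and Yung 1992).

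Lemma 4 is related to the pinning lemma (Montanari 2008, Raghavendra and Tan 2012) and to error bounds for randomized Nyström and Cholesky approximation (Musco and Musco 2017, Chen et al. 2022, Epperly 2026). The latter control the residual after a given number of pivots. Lemma 4 controls the sum of all residuals in operator norm with a single logarithm, which is what makes Theorem 1 sharp.

§2 gives the model. §3 explains the reduction, and §4 constructs it for exchangeable tasks. §5 bounds its cost, §6 gives the lower bounds, and §7 concludes. Longer proofs are in the appendix.

## 2 Statistical Model

Let $F\sim GP(\mu_0,\Sigma_0)$, with $\mu_0$ and $\Sigma_0$ known. An evaluation at $(x,w)$ returns $F(x,w)$ plus independent $N(0,\lambda(x))$ noise, where $\lambda(x)\ge0$. A *policy* chooses evaluations sequentially, possibly at random, and then reports a point $\hat x$. Its *value* is $E[G(\hat x)]$.

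Fix a sequence of tasks $z_1,z_2,\dots$. A *prefix query* $(x,m)$ evaluates $F$ at $(x,z_1),\dots,(x,z_m)$ and costs $m$. A *fixed-order policy* makes only prefix queries. Our lower bounds are noise-free and hold even if repeated evaluations cost nothing. They therefore cover policies that extend a prefix one task at a time.

A policy $\pi'$ *simulates* $\pi$ if it generates a virtual history and a reported point whose joint law with $G$ is that of the history and reported point of $\pi$. The two policies then have the same value and the same distribution of regret.

We consider two classes of priors.

**(E) Exchangeable tasks.** The measure $p$ is uniform on $\{1,\dots,M\}$, with $M\ge2$, and
$$\Sigma_0(x,w,x',w')=k_0(x,x')+1\{w=w'\}\,k_1(x,x').$$
Every covariance invariant under permutations of the tasks has this form. The kernel $k_1$ is positive semidefinite, being half the covariance of $F(\cdot,1)-F(\cdot,2)$. We allow $M=\infty$, with $G$ the mean-square limit of the task averages. We take $z_j=j$. This class includes the cross-validation kernel of Toscano-Palmerin and Frazier (2018) when the task variances are equal.

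**(M) Matérn tasks.** Here $W=[0,1]^\ell$, the measure $p$ has a density bounded away from $0$ and $\infty$, and $\Sigma_0=k(x,x')T(w,w')$. The kernel $k$ is arbitrary and $T$ is Matérn with smoothness $\nu>0$. The sequence $(z_j)$ lists the points of the dyadic grids from coarse to fine.

## 3 Conceptual Description of the Random Nesting Algorithm

The algorithm runs $\pi$ on invented observations. It collects enough real ones to give the invented observations the correct dependence on $G$.

A *design* $D$ is a finite list of pairs $(x,w)$. Let $Y(D)\subset L^2$ be the span of its centered observations. Let $\mathcal G\subset L^2$ be the closed span of the centered values of $G$. We say that $D'$ *dominates* $D$ if every $\xi\in\mathcal G$ has posterior variance under $D'$ at most its posterior variance under $D$.

The posterior variance is $\min_{y\in Y(D)}E(\xi-y)^2$. So it suffices that for every $y\in Y(D)$ there is $y'\in Y(D')$ with
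$$\mathrm{Cov}(y',G(x))=\mathrm{Cov}(y,G(x))\ \text{ for all }x,\qquad \mathrm{Var}\,y'\le\mathrm{Var}\,y.\tag{2}$$

**Lemma 1.** *Suppose a measurable rule assigns to each design $D$ of length at most $n$ a design $D'$ that dominates it, and that extending $D$ extends $D'$. Then every policy with $n$ evaluations can be simulated by a policy that evaluates exactly $D_n'$, where $D_n$ is the design in the virtual history.*

The proof is in Appendix A. We apply the lemma conditionally on a random seed that determines the rule. The virtual history then has the same law for every seed, so **it is independent of the seed**. Hence costs and failure probabilities can be computed for a fixed design, even though $\pi$ is adaptive.

To see what the rule must do, suppose $\pi$ evaluates $M$ correlated points, each on its own task. An effect shared by all the points is then averaged over $M$ tasks. A fixed-order design can recover most of this averaging by evaluating a few randomly chosen points on many tasks. Larger samples of points, on fewer tasks, correct for the ways those few are unrepresentative. Random Nesting gives the $r$-th sampled group of points about $M/r$ tasks, times a logarithmic margin.

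## 4 Construction of the Random Nesting Algorithm

We assume (E) throughout this section.

### 4.1 Preliminary Representation of Domination

Fix a design $D=((x_i,w_i))_{i\le t}$ with $t\le n$, and put $N=\min(M,n)$. Label the tasks in $D$ by order of first appearance. For $w\le N$, let $I_w$ be the possibly empty set of indices whose task has label $w$. Let $E_w$ be the coordinate projection of $\mathbb R^t$ onto $I_w$. Define
$$|s|^2=\sum_{i,j}s_is_jk_1(x_i,x_j)+\sum_i\lambda(x_i)s_i^2,\qquad q(s)=\sum_{w=1}^N|E_ws-s/N|^2 .$$

Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\{1,\dots,N\}$. Let $r_i$ be the first $r$ with $i\in I_{\omega_r}$, capped at $N$. Let $\rho_r(s)$ be the distance, in the seminorm $|\cdot|$, from $s$ to the vectors supported on $I_{\omega_1}\cup\dots\cup I_{\omega_r}$. For an integer $L\ge1$, set
$$m(r)=\min\{N,\lceil LN/r\rceil\}.$$

**Lemma 2.** *The prefix queries $(x_i,N)$, $i\le t$, always dominate $D$. The prefix queries $(x_i,m(r_i))$, $i\le t$, dominate $D$ whenever*
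$$\frac1N\sum_{r=L}^{N-1}\rho_r(s)^2\le L\,q(s)\quad\text{for all }s\in\mathbb R^t.\tag{3}$$

*Proof.* Consider a linear combination of observations at $x_1,\dots,x_t$, with coefficient vector $c_j\in\mathbb R^t$ on task $j$. Put $s=\sum_jc_j$. The covariance of this combination with $G(x)$ is $\sum_is_i(k_0+k_1/M)(x_i,x)$. Its variance is
$$\sum_{i,i'}s_is_{i'}k_0(x_i,x_{i'})+\sum_j|c_j|^2 .$$
The elements of $Y(D)$ have coefficient vectors $E_ws$, and $\sum_w|E_ws|^2=|s|^2/N+q(s)$. By (2), it suffices to find, for each $s$, vectors $c_j$ available in the new design such that
$$\sum_jc_j=s,\qquad \sum_j|c_j|^2\le|s|^2/N+q(s).$$
For the first claim, take $c_j=s/N$ for $j\le N$.

For the second, let $s^{(r)}$ be a best approximation to $s$ supported on $\{i:r_i\le r\}$, with $s^{(0)}=0$ and $s^{(N)}=s$. The increments $\Delta_r=s^{(r)}-s^{(r-1)}$ are orthogonal for $|\cdot|$, and $\rho_r(s)^2=\sum_{r'>r}|\Delta_{r'}|^2$ for $r<N$. Set
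$$c_j=\sum_{r:\,m(r)\ge j}\Delta_r/m(r).$$
These vectors sum to $s$. Since $m$ is nonincreasing, $c_j$ is supported on $\{i:m(r_i)\ge j\}$, so it is available. Using $1/m(r)\le 1/N+(r-L)^+/(LN)$, we get
$$\sum_j|c_j|^2=\sum_r\frac{|\Delta_r|^2}{m(r)}\le\frac{|s|^2}N+\frac1{LN}\sum_{r=L}^{N-1}\rho_r(s)^2 .$$
Now apply (3). ∎

### 4.2 Two Inequalities for Random Sampling

We use the following adapted matrix Chernoff bound (Tropp 2011), whose short derivation is in Appendix A. Let $X_1,\dots,X_R$ be adapted symmetric matrices of order at most $t$, with $0\preceq X_r\preceq I$. Then with probability at least $1-\delta$,
$$\tfrac12\sum_rE_{r-1}X_r\preceq\sum_rX_r+\log(t/\delta)\,I,\tag{4}$$
where $E_{r-1}$ denotes conditional expectation given the past.

**Lemma 3.** *Let $q_1,\dots,q_m$ be positive semidefinite quadratic forms on $\mathbb R^t$ with average $\bar q$. Sample $L\ge8\log(t/\delta)$ of them independently and uniformly. With probability at least $1-\delta$, every positive semidefinite form that lies below all the sampled forms lies below $7\bar q$.*

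The proof is in Appendix A. The next lemma is the main estimate.

**Lemma 4.** *Take any Euclidean seminorm $|\cdot|$ on $\mathbb R^t$ and any partition $I_1,\dots,I_N$ of the coordinates. Define $E_w$ and $\rho_r$ as above, with $\rho_0=|\cdot|$. With probability at least $1-\delta$,*
$$\frac1N\sum_{r=0}^{N-1}\rho_r(s)^2\le8\log\frac{(N+1)t}{\delta}\,\sum_{w=1}^N|E_ws|^2\quad\text{for all }s.$$

*Proof.* Work modulo the null space of $|\cdot|$. For each $w$, choose an orthonormal basis of the image of the vectors supported on $I_w$. Let $\Gamma$ be the Gram matrix of all these basis vectors. It has order at most $t$, and its diagonal blocks are identities. Let $P_w$ be the coordinate projection onto block $w$. Let $c$ collect the coordinates of the vectors $E_ws$ in these bases, so that $c^\top c=\sum_w|E_ws|^2$. Define
$$B_0=(\Gamma+I)^{-1},\qquad B_r=B_0+\tfrac12\sum_{j\le r}P_{\omega_j}.$$

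We first bound $\rho_r$ in terms of $B_r$. Put $v=B_r^{-1}c$. The vector $c-B_0v=(B_r-B_0)v$ is supported on the sampled blocks. Using it as an approximation to $c$ gives
$$\rho_r(s)^2\le(B_0v)^\top\Gamma B_0v\le v^\top B_0v\le v^\top B_rv=c^\top B_r^{-1}c.\tag{5}$$

Next we use $\log B_r$ as a potential. Since $\|P_w(\Gamma+I)P_w\|\le2$, we have $P_w/2\preceq B_0$. Hence $B_r\preceq B_{r+1}\preceq2B_r$ and $B_N\preceq(N+1)B_0$. The logarithm is operator monotone, so the increments $X_{r+1}=\log B_{r+1}-\log B_r$ satisfy
$$0\preceq X_r\preceq I,\qquad\sum_{r=1}^NX_r\preceq\log(N+1)\,I.$$

If $B\succ0$ and $0\preceq H\preceq B$, then $B^{-1}-(B+H)^{-1}\succeq\frac12B^{-1}HB^{-1}$. This follows by applying $1-(1+h)^{-1}\ge h/2$, valid on $[0,1]$, to $B^{-1/2}HB^{-1/2}$. Therefore
$$X_{r+1}=\int_0^\infty\big[(B_r+u)^{-1}-(B_{r+1}+u)^{-1}\big]du\succeq\frac14\int_0^\infty(B_r+u)^{-1}P_{\omega_{r+1}}(B_r+u)^{-1}du .$$
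The conditional mean of $P_{\omega_{r+1}}$ is $I/N$, and $\int_0^\infty(B_r+u)^{-2}du=B_r^{-1}$. So the conditional mean of $X_{r+1}$ is at least $B_r^{-1}/(4N)$. By (4), with probability at least $1-\delta$,
$$\frac1{8N}\sum_{r=0}^{N-1}B_r^{-1}\preceq\big(\log(N+1)+\log(t/\delta)\big)I .$$
Together with (5), this proves the lemma. ∎

### 4.3 Summary of the Algorithm

**Lemma 5.** *Let $L=\lceil256\log(2n)\rceil$. For any fixed design of length at most $n$, condition (3) fails with probability at most $2/n^2$.*

*Proof.* We may assume $L<N$, since otherwise the sum in (3) is empty. Take $\delta=n^{-2}$.

The forms $q_w(s)=|s-NE_ws|^2$ have average $Nq(s)$, and $\rho_L^2\le q_{\omega_r}$ for every $r\le L$. Lemma 3 gives $\rho_L^2\le7Nq$, except with probability $\delta$. In that case
$$\sum_w\rho_L(E_ws)^2=\sum_w\rho_L(E_ws-s/N)^2+\rho_L(s)^2/N\le8q(s).$$

Now condition on $\omega_1,\dots,\omega_L$. Apply Lemma 4 to the seminorm $\rho_L$ and the draws $\omega_{L+1},\omega_{L+2},\dots$. The distances in that lemma are then $\rho_{L+r}$. Except with further probability $\delta$, the left side of (3) is at most $64\log(2n^4)\,q(s)\le Lq(s)$. ∎

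**Algorithm 1 (Random Nesting).** The input is a policy $\pi$ with $n$ evaluations. Set $L=\lceil256\log(2n)\rceil$ and draw the seed $(\omega_r)$. For $t=1,\dots,n$:

1. Obtain $(x_t,w_t)$ from $\pi$, given the virtual history.
2. Make the prefix query $(x_t,m(r_t))$.
3. If (3) fails now or has failed before, also make the query $(x_i,N)$ for each $i\le t$ that has not yet received one.
4. Generate the $t$-th virtual observation as in Lemma 1.

Finally, report the point that $\pi$ reports.

## 5 Cost Analysis for Random Nesting

**Theorem 1.** *Assume (E). Every policy with $n$ evaluations is simulated by a fixed-order policy whose expected number of evaluations is at most*
$$n\,\lceil256\log(2n)\rceil\,\big(3+\log\min(M,n)\big).$$

*Proof.* For each seed, Lemma 2 shows that Algorithm 1 maintains domination at every step. By Lemma 1, the algorithm simulates $\pi$, and the virtual history is independent of the seed.

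Condition on that history. We have $P(r_i=r)\le1/N$ for $r<N$, and $m(N)\le L$. Hence
$$E\,m(r_i)\le L+\frac1N\sum_{r<N}\Big(\frac{LN}r+1\Big)\le L(2+\log N)+1 .$$
By Lemma 5, step 3 is used with probability at most $2/n$. Its total cost is at most $n^2$, so it adds at most $2n$ in expectation. Since $L\ge3$, the bound follows. ∎

Consequently the optimal expected regret with $n$ freely chosen evaluations is at least the optimal expected regret of fixed-order policies with this expected budget. For continuous tasks we have the following result, proved in Appendix B.

**Theorem 2.** *Assume (M), and put $\alpha=1+2\nu/\ell$. Every policy with $n$ evaluations is simulated by a fixed-order policy whose expected number of evaluations is at most*
$$C\,n\,(\log 2n)^{2+\max(1,\,2/\alpha)},$$
*where $C$ depends only on $T$ and $p$. The exponent is $3$ when $\nu\ge\ell/2$ and is always less than $4$.*

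## 6 Examples

### 6.1 Exchangeable Tasks

Both logarithms in Theorem 1 are necessary, even if we ask only to match the value of a nonadaptive policy.

**Theorem 3.** *For every sufficiently large $M$, there is a noise-free problem of class (E), with $A$ finite and $k_0=k_1$, with the following property. A nonadaptive policy with $n=M^8$ evaluations has strictly larger value than every fixed-order policy of expected cost at most $\frac18n\log^2(M/2)$.*

The proof is in Appendix C. It builds on the example of §3. Taking $M=\lfloor n^{1/8}\rfloor$ and using Theorem 1, the worst-case factor over class (E) is $\Theta(\log^2n)$. Theorem 3 concerns matching the value. It does not assert that the two regrets differ by a constant factor.

### 6.2 General Product Kernels

**Theorem 4.** *Let $M=8r$ and $d=2r+1$, with $r\ge1$. Let $p$ be uniform on $\mathbb Z_M$, let $A=[-1,1]^d$, and take $\mu_0=0$ and no noise. There is a stationary covariance $T$ on $\mathbb Z_M$ such that, for $\Sigma_0=\langle x,x'\rangle T(w,w')$:*

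1. *some nonadaptive design with $M$ evaluations determines $G$ exactly;*
2. *for every order of the tasks, each fixed-order policy of expected cost at most $M^2/128$ has value less than $\frac12E[\max_AG]$.*

*Proof.* Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $2r$ on $\mathbb Z_M$. Let $P$ be the orthogonal projection onto $\mathcal T^\perp$. Take $T=\mathbf 1\mathbf 1^\top+\beta P$, with $\beta$ chosen below. Then
$$F(x,w)=\langle x,\theta+\eta(w)\rangle,$$
where $\theta\sim N(0,I_d)$ and the coordinates of $\eta$ are independent $N(0,\beta P)$ vectors, independent of $\theta$. Each coordinate of $\eta$ is orthogonal to $\mathcal T$. Thus $G(x)=\langle x,\theta\rangle$, and $E[\max_AG]=d\sqrt{2/\pi}$.

For part 1, let $x_w$ have entries $1$, $\cos(2\pi jw/M)$ and $\sin(2\pi jw/M)$, for $1\le j\le r$. As a function of $w$, every entry of $x_wx_w^\top$ lies in $\mathcal T$. Hence
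$$\sum_wx_wF(x_w,w)=\Big(\sum_wx_wx_w^\top\Big)\theta .$$
The matrix on the right is diagonal and invertible, so $\theta$ is determined.

For part 2, a nonzero element of $\mathcal T$ has at most $4r$ zeros, so it has at least $4r$ nonzero values. There is therefore $\kappa>0$ such that $c^\top Pc\ge\kappa\,c^\top c$ whenever $c$ has fewer than $4r$ nonzero entries. Observing one coordinate of $\theta+\eta$ on fewer than $4r$ tasks reduces the variance of that coordinate of $\theta$ by at most $M/(\beta\kappa)$. Choose $\beta$ so that this is at most $1/16$.

Given a realized fixed-order design, sort its points by decreasing longest prefix. Apply Gram–Schmidt in that order, skipping dependent points. The data are equivalent to observing each resulting direction of $\theta+\eta$ on the prefix of the point that introduced it. Different directions are independent. The posterior mean $\hat\theta$ therefore satisfies
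$$E\|\hat\theta\|_2^2\le\frac d{16}+\frac{E[\text{cost}]}{4r}\le\frac d8 .$$
The value is at most $E\|\hat\theta\|_1\le d/\sqrt8<\frac12d\sqrt{2/\pi}$. ∎

No task is more important than another in this example. The gain comes from varying $x$ with $w$, so that one pass through the tasks computes $d$ integrals at once.

## 7 Conclusions

With a known prior and exchangeable tasks, the freedom to choose the task is worth a factor of order $\log^2n$ in expected evaluations in the worst case. Under (M) it is worth at most a polylogarithmic factor. For general product kernels it can be worth a factor of order $M$.

These results count evaluations and do not address computing time, since Random Nesting runs the original policy internally. The constants are not optimized, and the trivial factor $M$ is better when there are few tasks. We have not determined the sharp power of the logarithm under (M). Unknown hyperparameters, squared exponential task kernels, and Matérn kernels that are isotropic in $(x,w)$ are not covered.

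## References

- Birattari, M., T. Stützle, L. Paquete, K. Varrentrapp (2002). A racing algorithm for configuring metaheuristics. *GECCO*.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- Cai, T. T., M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.
- Chen, X., B. Ankenman, B. Nelson (2012). The effects of common random numbers on stochastic kriging metamodels. *ACM TOMACS* 22.
- Chen, Y., E. Epperly, J. Tropp, R. Webber (2022). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
- Dupont, T., R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Epperly, E. (2026). A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.
- Franklin, M., M. Yung (1992). Communication complexity of secure computation. *STOC*.
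- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Görder, B., M. Kolonko (2019). Ranking and selection: a new sequential Bayesian procedure for use with common random numbers. *ACM TOMACS* 29.
- Greenshtein, E. (1996). Comparison of sequential experiments. *Ann. Statist.* 24.
- Hansen, O., E. Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.
- Heinrich, S., E. Sindambiwe (1999). Monte Carlo complexity of parametric integration. *J. Complexity* 15.
- Julier, S., J. Uhlmann (1997). A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*.
- Lieb, E. (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Musco, C., C. Musco (2017). Recursive sampling for the Nyström method. arXiv:1605.07583.
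- Pearce, M., M. Poloczek, J. Branke (2019). Bayesian optimization allowing for common random numbers. arXiv:1910.09259.
- Raghavendra, P., N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Swersky, K., J. Snoek, R. Adams (2013). Multi-task Bayesian optimization. *NIPS*.
- Toscano-Palmerin, S., P. Frazier (2018). Bayesian optimization with expensive integrands. arXiv:1803.08661.
- Tropp, J. (2011). User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
- Williams, B., T. Santner, W. Notz (2000). Sequential design of computer experiments to minimize integrated response functions. *Statist. Sinica* 10.

## Appendix

### A Proofs of Results in Sections 3 and 4

**Proof of Lemma 1.** First fix the pairs $u_1,\dots,u_n$, and let $D_t=(u_1,\dots,u_t)$. Let $Z_1,\dots,Z_n$ be the standardized innovations of observations $y_1,\dots,y_n$ at these pairs. If an innovation has variance zero, replace it by an independent standard normal variable. Write $\Pi_V$ for orthogonal projection in $L^2$ onto $V$. Then
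$$\|\Pi_{Y(D_t)}\xi\|^2=\sum_{j\le t}\mathrm{Cov}(\xi,Z_j)^2\quad\text{for }\xi\in\mathcal G.$$

Let $\zeta_1,\dots,\zeta_n$ be fresh independent standard normal variables. We construct orthonormal variables
$$\tilde Z_t\in Y(D_t')+\mathrm{span}(\zeta_1,\dots,\zeta_t)$$
such that $\mathrm{Cov}(\xi,\tilde Z_t)=\mathrm{Cov}(\xi,Z_t)$ for all $\xi\in\mathcal G$.

Given $\tilde Z_1,\dots,\tilde Z_{t-1}$, let $V$ be their orthogonal complement in $Y(D_t')+\mathrm{span}(\zeta_1,\dots,\zeta_{t-1})$. By domination,
$$\|\Pi_V\xi\|^2=\|\Pi_{Y(D_t')}\xi\|^2-\sum_{j<t}\mathrm{Cov}(\xi,Z_j)^2\ge\mathrm{Cov}(\xi,Z_t)^2 .$$
So $\Pi_V\xi\mapsto\mathrm{Cov}(\xi,Z_t)$ is a well-defined linear functional of norm at most one on $\Pi_V\mathcal G$. Let $h\in\Pi_V\mathcal G$ represent it, and set
$$\tilde Z_t=h+\sqrt{1-\|h\|^2}\,\zeta_t.$$
This variable has the required properties.

Form $\tilde y_t$ from $\tilde Z_1,\dots,\tilde Z_t$ by the affine map that forms $y_t$ from $Z_1,\dots,Z_t$. Then $(G,\tilde y_1,\dots,\tilde y_n)$ and $(G,y_1,\dots,y_n)$ are Gaussian with the same means and covariances. Moreover, $\tilde y_t$ is an affine function of the data from $D_t'$ and of $\zeta_1,\dots,\zeta_t$. Its coefficients depend only on $D_t$.

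Now let $\pi$ choose each $u_t$ from the virtual history, and condition on its private randomness. In both the real and the simulated run, the history consists of affine functionals of a Gaussian family, each selected using only the earlier values. The posterior in such an experiment equals the posterior obtained if the realized functionals had been fixed in advance. Hence the two runs have the same predictive law at every step and the same final conditional law of $G$. ∎

**Proof of (4).** Lieb (1973) proved that $B\mapsto\mathrm{tr}\exp(H+\log B)$ is concave on positive definite matrices for every symmetric $H$. Since $e^{-X_r}\preceq I-X_r/2$, we have $\log E_{r-1}e^{-X_r}\preceq-\frac12E_{r-1}X_r$. Jensen's inequality and monotonicity of the trace exponential show that
$$\mathrm{tr}\exp\sum_{j\le r}\big(\tfrac12E_{j-1}X_j-X_j\big)$$
is a supermartingale. Its initial value is at most $t$, and Markov's inequality gives (4). ∎

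**Proof of Lemma 3.** All the forms involved vanish on the null space of $\bar q$. Pass to the quotient and choose coordinates in which $\bar q=I$. Let $X_r=(I+q_{j_r})^{-1}$, where $j_r$ is the $r$-th sampled index.

The inequality $(1+u)^{-1}\ge(3-u)/4$ for $u\ge0$ gives $EX_r\succeq I/2$. By (4), $\sum_rX_r\succeq(L/8)I$ with probability at least $1-\delta$. If $0\preceq\Gamma\preceq q_{j_r}$ for all $r$, then $(I+\Gamma)^{-1}\succeq X_r$ for all $r$. Averaging gives $(I+\Gamma)^{-1}\succeq I/8$, so $\Gamma\preceq7I$. ∎

### B Proof of Theorem 2

Constants $C$ depend only on $T$ and $p$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $T$. It equals $H^{\nu+\ell/2}(W)$, with an equivalent norm (Wendland 2005, Chapter 10). Put $\psi_w=T(\cdot,w)$ and $\bar\psi=\int\psi_w\,p(dw)$. Moving a constant from $T$ to $k$, we assume $\|\bar\psi\|=1$. We use two standard constructions.

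*Quadrature rules.* For each $m\ge1$ there are weights $a^m_l$ on the first $Cm$ nodes such that $e_m=\sum_la_l^m\psi_{z_l}-\bar\psi$ satisfies
$$\|e_m\|^2\le Cm^{-\alpha},\qquad\sum_l(a_l^m)^2\le C/m,\qquad\langle e_m,\bar\psi\rangle=0.\tag{6}$$
To obtain them, use piecewise tensor Lagrange interpolation on a dyadic grid of spacing $h\asymp m^{-1/\ell}$. Take the degree to be a fixed power of two exceeding $\nu+\ell/2$. The $L^2$ interpolation error for $f\in\mathcal H$ is at most $Ch^{\nu+\ell/2}\|f\|$, by the Bramble–Hilbert lemma for real orders (Dupont and Scott 1980). Integrating the interpolant against $p$ gives weights of size $O(h^\ell)$ and the first two bounds. Dividing the weights by $1+\langle e_m,\bar\psi\rangle$ gives the third condition. This preserves the first two once the grid is finer than a fixed threshold.

*Bumps.* Divide $W$ into $m_j=2^{j\ell}$ congruent cubes $Q$. There are functions $h_Q$, supported inside $Q$, with
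$$|h_Q|\le C,\qquad\int h_Q\,dp=\frac1{m_j},\qquad\Big\|\sum_Qa_Qh_Q\Big\|^2\le Cm_j^{\alpha-1}\sum_Qa_Q^2.\tag{7}$$
They are multiples of rescaled copies of one smooth nonnegative bump. The last bound follows by scaling for integer Sobolev orders, and by interpolation for the others.

**Step 1: approximations from single cubes.** Fix a design $D=((x_i,w_i))_{i\le t}$ with $t\le n$. Let $\phi$ be the canonical feature map of $k$. Write $\Phi b=\sum_ib_i\phi(x_i)$ and $|b|_\lambda^2=\sum_i\lambda(x_i)b_i^2$. Identify the centered $F(x,w)$ with $\phi(x)\otimes\psi_w$, so that the centered $G(x)$ is $\phi(x)\otimes\bar\psi$.

Let $y\in Y(D)$ have coefficient vector $s$. Its projection on $\mathcal G$ is $\Phi b^0\otimes\bar\psi$, where $b_i^0=s_i\bar\psi(w_i)$. The remainder of $y$ has variance
$$v(s)=\|R\|^2+|s|_\lambda^2,\qquad R=\sum_is_i\,\phi(x_i)\otimes\psi_{w_i}-\Phi b^0\otimes\bar\psi .$$

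For a cube $Q$ of level $j\ge1$, let $b^Q_i=m_js_ih_Q(w_i)$. This vector is supported on $\{i:w_i\in Q\}$. Pairing the second factor of $R$ with $h_Q$ gives $\Phi(b^Q-b^0)/m_j$. By (7) and duality,
$$\frac1{m_j}\sum_Q\|\Phi(b^Q-b^0)\|^2\le Cm_j^\alpha\|R\|^2,\qquad\frac1{m_j}\sum_Q|b^Q|_\lambda^2\le Cm_j|s|_\lambda^2 .$$
Define
$$f_j(s,b)=m_j^{-\alpha}\|\Phi(b-b^0)\|^2+m_j^{-1}|b|_\lambda^2 .$$
The quadratic forms $q_Q(s)=f_j(s,b^Q)$ then have average $\bar q_j\le Cv$.

**Step 2: sampling cubes.** Let $J$ be the least integer with $m_J\ge2n$, and let $L=\lceil24\log(2n)\rceil$. At each level $1\le j<J$, sample $L$ cubes independently and uniformly. These samples form the seed. Let $S_j$ be the set of $i$ for which $w_i$ lies in a sampled cube of level $j$. Put $S_0=\{1,\dots,t\}$ and $S_J=\emptyset$.

For $1\le j<J$, let $b^j$ minimize $f_j(s,b)$ over vectors $b$ supported on $S_j$. The minimum $\Gamma_j(s)$ is a positive semidefinite quadratic form, and it lies below every sampled $q_Q$. By Lemma 3, except with probability $J/n^2$,
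$$\Gamma_j\le7\bar q_j\quad\text{for }1\le j<J.\tag{8}$$

Put $b^J=0$. At least half of the cubes of level $J$ contain no $w_i$, so $f_J(s,0)\le2\bar q_J(s)$. Also $f_0(s,b^0)\le Cv(s)$, because $\bar\psi$ is bounded. Thus (8) implies $f_j(s,b^j)\le Cv(s)$ for all $0\le j\le J$.

The differences $\Delta_j=b^j-b^{j+1}$, for $0\le j<J$, sum to $b^0$. Each is supported on $S_j\cup S_{j+1}$ and satisfies
$$\|\Phi\Delta_j\|^2\le Cm_j^\alpha v(s),\qquad|\Delta_j|_\lambda^2\le Cm_jv(s).\tag{9}$$

**Step 3: the prefix queries.** Let $\kappa$ be a positive integer. For each $j<J$ and each $i\in S_j\cup S_{j+1}$, make a separate prefix query at $x_i$, long enough for rule (6) with $m=\kappa m_j$. Let $y_{ij}$ be the centered output of that rule, and put
$$y'=\sum_{j,i}(\Delta_j)_i\,y_{ij}.$$
By the last condition in (6), the projection of $y'$ on $\mathcal G$ is $\Phi b^0\otimes\bar\psi$, the same as that of $y$. By (6) and (9), the remainder of $y'$ has variance
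$$\Big\|\sum_j\Phi\Delta_j\otimes e_{\kappa m_j}\Big\|^2+\sum_j|\Delta_j|_\lambda^2\sum_l(a_l^{\kappa m_j})^2\le C\Big(\frac{J^2}{\kappa^\alpha}+\frac J\kappa\Big)v(s).$$
Take $\kappa=\lceil C'J^{\max(1,2/\alpha)}\rceil$ with $C'$ large. The right side is then at most $v(s)$, so (2) holds and these queries dominate $D$.

**Step 4: cost.** Extending $D$ only adds queries. From the first time (8) fails, let every $S_j$ with $j<J$ contain all indices, and make the missing queries. Then $\Gamma_j\le q_Q$ for every cube $Q$ of level $j$, so (8) holds again. Lemma 1 therefore applies for each seed, and the virtual history is independent of the seed.

For the sampled sets, $P(i\in S_j\cup S_{j+1})\le2L/m_j$. Their queries cost at most $C\kappa LJn$ in expectation. A failure occurs with probability at most $J/n$ and costs at most $C\kappa n^2$. The total expected cost is at most $C\kappa LJn$, which is the stated bound. ∎

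### C Proof of Theorem 3

**The problem.** Put $J=M^7$, $\sigma=M^5$ and $h=\log(M/2)$, so that $n=JM$. We specify a mean $\mu(x)$ and a finite-dimensional feature $\phi(x)$, and set
$$F(x,w)=\mu(x)+\langle\phi(x),\theta+\theta_w\rangle .$$
Here $\theta,\theta_1,\dots,\theta_M$ are independent standard Gaussian vectors, so (E) holds with $k_0=k_1$. Write $\eta=\theta+M^{-1}\sum_w\theta_w$, so that $G(x)=\mu(x)+\langle\phi(x),\eta\rangle$.

The domain has two kinds of points. All the vectors $v_i$, $u_{ij}$ and $g_b$ below are orthonormal.

- *Sensors.* For $i\le J$ and $j\le M$, sensor $(i,j)$ has feature $\phi_{ij}=v_i+u_{ij}$. The sensors have a common mean so negative that $E[\max_{\text{sensors}}G^+]\le1$. Put $\bar\phi_i=M^{-1}\sum_j\phi_{ij}$ and $\tau_i=\langle\bar\phi_i,\eta\rangle$. The $\tau_i$ are independent, with variance $v_0=(1+1/M)^2\le2$.
- *Decisions.* Let $\mathcal B$ be a finite $1$-net of the Euclidean ball of radius $2\sqrt J$ in $\mathbb R^J$, contained in that ball. Decision $b\in\mathcal B$ has mean $-\|b\|^2/2$ and feature $\sum_ib_i\bar\phi_i+\sigma g_b$.

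With $\xi_b=\langle g_b,\eta\rangle$, we have
$$G(b)=\langle b,\tau\rangle-\|b\|^2/2+\sigma\xi_b .$$
Let $\hat\tau$ denote the final posterior mean of $\tau$.

**The nonadaptive policy.** Evaluate sensor $(i,j)$ on task $j$, for all $i$ and $j$. For each $i$, the average of the centered observations differs from $\tau_i$ by $M^{-1}\sum_j\langle\phi_{ij}-\bar\phi_i,\theta_j\rangle$. This has variance at most $1/M$. Hence $E\|\hat\tau\|^2\ge J(v_0-1/M)$.

Report the decision $b$ nearest to $\hat\tau$. We have $E\|\hat\tau\|\le2\sqrt J$, and $\mathrm{Var}\|\hat\tau\|\le2$ by the Gaussian Poincaré inequality. Since $\|b-\hat\tau\|\le1+(\|\hat\tau\|-2\sqrt J)^+$, it follows that $E\|b-\hat\tau\|^2\le6$. The value is
$$\tfrac12E\|\hat\tau\|^2-\tfrac12E\|b-\hat\tau\|^2\ge\tfrac12Jv_0-\tfrac12M^6-3.\tag{10}$$

**Fixed-order evaluations of sensors.** The posterior covariance depends only on the realized design, so fix a design made of prefix queries. First condition only on its sensor data.

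In group $i$, sort the sensors so that the numbers of distinct tasks on which they were evaluated satisfy $m_1\ge\dots\ge m_M\ge0$. Let $e_1,\dots,e_M$ be the Gram–Schmidt basis of their features in this order. The data from the group are equivalent to observing $\langle e_r,\theta+\theta_w\rangle$ on $m_r$ tasks, for each $r$. Different $r$ are independent. The posterior variance of $\langle e_r,\eta\rangle$ is
$$\frac1{M^2}\Big(\frac{(M-m_r)^2}{m_r+1}+M-m_r\Big)=\Big(1+\frac1M\Big)^2\Big(\frac1{m_r+1}-\frac1{M+1}\Big)\ge\frac1{m_r+1}-\frac1M .$$

After the first $r-1$ features are projected out, the remaining features have Gram matrix $I+\mathbf 1\mathbf 1^\top/r$. It follows that
$$\langle\bar\phi_i,e_r\rangle=\frac{1+1/M}{\sqrt{r(r+1)}} .$$
Put $c_i=\sum_rm_r$. Since $\sum_{r\le M}(r+1)^{-1}\ge h$, the Cauchy–Schwarz inequality gives
$$\mathrm{Var}(\tau_i\mid\text{sensor data})\ge\sum_{r=1}^M\frac1{r(r+1)(m_r+1)}-\frac1M\ge\frac{h^2}{c_i+M}-\frac1M.\tag{11}$$

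**Fixed-order evaluations of decisions.** Reveal all the variables $\langle g_b,\theta\rangle$, which can only reduce the posterior covariance. They are independent of $\tau$ and of the sensor data. Each distinct evaluation of a decision is then a signal of variance at most $16J$, plus independent noise of variance $\sigma^2$. The conditional covariance of $\tau$ always has norm at most $2$. So each such evaluation reduces its trace by at most $32J/\sigma^2$.

Suppose the expected cost is at most $c=nh^2/8$, and that $h^2\ge8$. By (11) and Jensen's inequality,
$$E\,\mathrm{tr}\,\mathrm{Cov}(\tau\mid\text{data})\ge\frac{Jh^2}{c/J+M}-\frac JM-\frac{32Jc}{\sigma^2}\ge3M^6-4M^5h^2.\tag{12}$$

It remains to bound the gain from the terms $\sigma\xi_b$. If $b$ is never evaluated, the posterior mean of $\xi_b$ is zero. The event that $b$ is ever evaluated is independent of $\xi_b$, because no earlier observation involves $g_b$. Also $E[e^{\xi_b}]\le e$. Therefore
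$$E\Big[\max_{b\text{ evaluated}}\xi_b^+\Big]\le\log\Big(1+E\sum_{b\text{ evaluated}}e^{\xi_b}\Big)\le\log(1+ec).$$

Since $\langle b,\hat\tau\rangle-\|b\|^2/2\le\|\hat\tau\|^2/2$, and by (12), the value of the fixed-order policy is at most
$$\tfrac12E\|\hat\tau\|^2+\sigma\log(1+ec)+1\le\tfrac12Jv_0-\tfrac32M^6+O(M^5\log^2M).$$
For large $M$ this is smaller than (10). ∎
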